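# A percolation bound on the unfrozen vertices in the ground states of finite-connectivity spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-temperature mean-field solutions of a spin glass can be tested by asking whether a spin flip percolates through their unfrozen vertices. We prove that the true ground states obey the density bound which this test suggests, at every connectivity and with probability tending to one. On a random graph of mean degree $c$, every minimum vertex cover has at most $(1/c+o(1))N$ vertices that can be changed by a zero-energy rearrangement of bounded size. For random maximal 2-satisfiability with $\alpha$ clauses per variable, the assignments within $o(N)$ of the optimum can be divided into $e^{o(N)}$ sets, each with at most $N/\alpha$ unfrozen variables. The ground-state entropy per variable is therefore at most $(\ln 2)/\alpha$. The same holds for the $\pm J$ Viana–Bray model. At large $\alpha$, the unfrozen fraction exceeds $1/\alpha$ in every first-step replica-symmetry-broken solution of the satisfiability model with re-weighting parameter $y\le\sqrt{(\ln\alpha)/\alpha}$.

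---

The ground states of a spin glass on a sparse random graph are highly degenerate. The cavity method groups them into macroscopic states, in each of which a vertex is either frozen to one spin value or unfrozen [1,2]. The method assumes that a few randomly chosen unfrozen vertices can be given arbitrary values simultaneously.

This assumption fails if fixing one unfrozen spin fixes a finite fraction of the others. H. Zhou called this effect long-range frustration [3,4]. In the replica-symmetric theory it sets in when the unfrozen fraction $q_0$ satisfies $cq_0>1$ for vertex cover, or $\alpha q_0>1$ for maximal 2-satisfiability (Max-2SAT). These conditions give the thresholds $c=e$ and $\alpha=4.4588$. Zhou, Ma and Zhou [5] applied the percolation test to the first-step replica-symmetry-broken (1RSB) solutions. They found residual frustration for vertex cover, and none for Max-2SAT at $\alpha=10$ and $20$. Later work examined 1RSB stability [6] and other degree distributions [7]. All of these calculations concern mean-field solutions.

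Here we ask how many unfrozen vertices the true ground states can have. We prove that the percolation threshold is an upper bound: $q_0\le 1/c$ for vertex cover and $q_0\le1/\alpha$ for Max-2SAT. For vertex cover, "unfrozen" refers to rearrangements of bounded size around an arbitrary optimum (Theorem 1). For Max-2SAT and the $\pm J$ model we also decompose the whole set of near-optimal configurations into subexponentially many sets that obey the bound (Theorem 2). No assumption on replica-symmetry breaking is made. At large $\alpha$ the bound is far below the replica-symmetric value, which is of order $\alpha^{-1/2}$.

We know of no earlier proof of these bounds. They are close in spirit to the stability argument of Palmer and Pond for small local fields [8]. Bartha, Sun and Zhang [9] proved that a related percolation instability invalidates the 1RSB energy of a regular Max-NAE-SAT model. Boettcher [10] observed numerically that the $\pm J$ ground-state entropy on regular graphs of even degree decays roughly as the inverse degree. Our tools come from the container method. The splitting into cells below is the algorithm of Kleitman and Winston [11]. Lemma 1 is a variant of the containers of Campos and Samotij [12], and is also related to Montanari's pinning lemma [13]. We prove the versions that we use.

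***Percolation analysis.***—Suppose that too many vertices are unfrozen. Then long chains of new interactions can be inserted among them at no energy cost, and each chain transmits a spin flip from one end to the other. Counting the insertions shows that the number of such chains per vertex must grow exponentially with their length. A counting argument valid for any locally tree-like graph allows only polynomial growth. This section sets up the two counts.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We write $e^{-\omega(N)}$ for a quantity that is eventually smaller than $e^{-KN}$ for every $K$. We use a large integer $\ell$ and put

$$t=\lfloor N/\ell^{8}\rfloor,\qquad m=t\ell,\qquad L=\ell^{11}.$$

Inequalities are asserted for $\ell$ large in terms of the other constants, and then for $N$ large.

A vertex is *unfrozen in a set of configurations* if it takes both values in that set. It is *$r$-unfrozen in a ground state* $\sigma$ if it has the opposite value in some ground state within Hamming distance $r$ of $\sigma$. Let $u_r(\sigma)$ be the fraction of such vertices.

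Call a vertex *tame* if its ball of radius $2r$ is a tree with at most $B$ vertices. Our graphs converge locally to Poisson branching trees. Hence for any $r$ and $\eta>0$ there is a $B$ such that w.h.p. all but $\eta N$ vertices are tame.

**Lemma 1.** *Let $\mathcal A$ be a non-empty family of subsets of an $n$-element set $\Omega$. Let $X_1,\dots,X_k$ be independent and uniform in $\Omega$, and let $\delta>0$. There are at most $\sum_{j\le k/\delta}\binom nj$ sets $C\subseteq\Omega$, called containers, such that every member of $\mathcal A$ lies in a container and every container satisfies*

$$\mathbb E\,\min_{A\in\mathcal A}\#\{j\le k: X_j\in C\setminus A\}\le\delta k. \tag{1}$$

*Proof.* For a set $T$ contained in some member, put

$$\Phi(T)=\mathbb E\max_{A\in\mathcal A,\ A\supseteq T}\#\{j\le k-1:X_j\in A\}.$$

Let $C(T)$ consist of the $v$ for which $T\cup\{v\}$ is contained in a member and $\Phi(T\cup\{v\})\ge\Phi(T)-\delta$. Given $A_0\in\mathcal A$, start from $T=\emptyset$ and add elements of $A_0\setminus C(T)$ one at a time until none is left. Each step lowers $\Phi$ by more than $\delta$. We therefore stop with $|T|\le k/\delta$ and $A_0\subseteq C(T)$. These sets $C(T)$ are the containers.

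The maximum in $\Phi$ is an integer. So for each $v\in C(T)$, some maximizer for $T$ contains $v$ with probability at least $1-\delta$. Now choose $A\supseteq T$ to maximize the count over all $k$ samples. If $X_j\notin A$, then no maximizer for the other $k-1$ samples contains $X_j$, since it would do better than $A$. Thus $\mathbb P(X_j\in C(T)\setminus A)\le\delta$. Summing over $j$ gives (1). ∎

Now let $\Omega=[N]\times[d]$ with $d$ fixed. Call $U\subseteq[N]$ *free* if, with probability at least $2^{-t/\ell}$, a sample of $m$ independent uniform elements of $U\times[d]$ has distinct first coordinates and lies in a single member of $\mathcal A$. This is a quantitative form of the cavity assumption.

**Lemma 2.** *There are at most $\ell^{4N/\ell}$ containers, covering all members of $\mathcal A$, such that each set $U(C)=\{v:\{v\}\times[d]\subseteq C\}$ is either free or has fewer than $N/\ell$ elements.*

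*Proof.* Put $s=\lfloor t/\ell^2\rfloor$, and apply Lemma 1 with $k=(m+s)\ell\le2t\ell^2$ and $\delta=\ell^{-5}$. Since $k/\delta\le 2N/\ell$, there are at most $(ed\ell/2)^{2N/\ell}\le\ell^{4N/\ell}$ containers.

Let $U=U(C)$ have at least $N/\ell$ elements. The number of $X_j$ in $U\times[d]$ is binomial with mean at least $m+s$, so it reaches $m+s$ with probability at least $1/2$. Consider a sample of $m+s$ independent uniform elements of $U\times[d]$. By (1), the best member misses at most $2\delta k\le4t/\ell^3$ of them in expectation. The expected number of pairs with equal first coordinates is at most $2t/\ell^5$. These two quantities add up to at most $s/2$.

With probability at least $1/2$, we can therefore delete $s$ elements so that the remaining $m$ have the required property. By symmetry, the first $m$ have it with probability at least

$$\tfrac12\binom{m+s}{s}^{-1}\ge\tfrac12(3\ell^3)^{-t/\ell^2}\ge2^{-t/\ell}.\qquad ∎$$

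Next we split an arbitrary set of spin configurations into *cells*. If fixing some unfrozen spin to some value freezes at least $L$ unfrozen spins, split the set according to whether that value is taken. Repeat on both parts for as long as possible.

Each branch has at most $N$ splittings, and at most $N/L$ of them take the freezing value. The positions of these splittings determine the cell. So there are at most $(eL)^{N/L}\le2^{t/\ell^2}$ cells. In a cell, fixing an unfrozen spin to either value freezes fewer than $L$ spins.

Let $\Gamma$ be the interaction graph of one of the random models below. Let $\Gamma_D$ be the subgraph induced by the vertices of degree at most a constant $D$. A path has a direction and distinct vertices, and parallel edges are distinguished. A path is *active in a cell* if both its ends are unfrozen there, and fixing the first end to some value freezes the last.

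Suppose that a fixed rule assigns to each instance at most $2^{t/\ell^2}$ sets of configurations, called *classes*. Splitting them gives at most $2^{2t/\ell^2}$ cells in total. Fix $h\in\{\ell,2\ell\}$. An ordered $t$-tuple of $h$-vertex paths in $\Gamma_D$ is *active* if there is one cell in which all but at most $3t/\ell$ of its paths are active.

**Lemma 3.** *The number $Z$ of active tuples satisfies*

$$\mathbb E Z\le2(\ell^{12}N)^t. \tag{2}$$

*This remains true if, on an event of probability $e^{-\omega(N)}$, all tuples are declared active.*

*Proof.* The expected number of cycles of length at most $4\ell$ is bounded by a constant $\lambda$. The probability of finding $j=\lceil N/\sqrt{\ln N}\rceil$ vertex-disjoint ones is at most $\lambda^j/j!=e^{-\omega(N)}$. We always have $Z\le(ND^{2\ell})^t$, so events of probability $e^{-\omega(N)}$ contribute less than $(\ell^{12}N)^t$ to $\mathbb EZ$.

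Outside these events, a set of $o(N)$ vertices meets every cycle of $\Gamma_D$ of length at most $4\ell$. If two different $h$-vertex paths have the same ends, their union contains such a cycle. Since degrees are bounded, only $o(N)$ paths are not determined by their ends. A cell therefore has at most $2NL+o(N)\le3NL$ active paths.

To specify an active tuple, choose the cell, the positions of the exceptional paths, and then the paths. This gives

$$Z\le2^{2t/\ell^2}\,2^t\,(3NL)^t\,(D^{2\ell})^{3t/\ell}\le(12D^6\ell^{11}N)^t\le(\ell^{12}N)^t.\qquad ∎$$

***The minimal vertex-cover.***—Let $G$ contain each edge independently with probability $c/N$. Its ground states are its minimum vertex covers. Their complements are the maximum independent sets.

**Theorem 1.** *Fix $c>0$, $\varepsilon>0$ and $r\ge1$. W.h.p. every minimum vertex cover $\sigma$ of $G$ satisfies $u_r(\sigma)\le1/c+\varepsilon$.*

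The replica-symmetric unfrozen fraction is $W(c)^2/c$, where $W(c)e^{W(c)}=c$ [14]. It meets the bound at $c=e$ and exceeds it for every $c>e$.

An edge transmits the constraint "uncovered forces covered". To continue a chain we also need edges along which covered forces uncovered. The next lemma supplies them. Call $v$ *loose* in a class of covers if $1\le\deg v\le D$ and, for each neighbour $w$ of $v$, some cover in the class contains both $v$ and $w$.

**Lemma 4.** *Fix $D$ and $\eta>0$. With probability $1-e^{-\omega(N)}$, the minimum covers of $G$ can be divided into at most $e^{\eta N}$ classes, each with at most $\eta N$ loose vertices.*

*Proof.* In this proof only, $\ell$ is chosen large in terms of $D$ and $\eta$.

For $1\le\deg v\le D$, list all neighbours of $v$ as $w_1(v),\dots,w_D(v)$, with repetitions if necessary. Represent a minimum cover by the set of pairs $(v,j)$ for which it contains both $v$ and $w_j(v)$. Apply Lemma 2 with $d=D$, and group the covers by container. The loose vertices of a class lie in its set $U(C)$. It suffices to show that a free set exists with probability only $e^{-\omega(N)}$.

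If a free set exists, averaging gives an $m$-element set $S$ with the following property. For a fraction at least $2^{-t/\ell}$ of the vectors $(j_v)\in[D]^S$, some minimum cover contains $S$ and all the vertices $w_{j_v}(v)$, $v\in S$. Call such a set $S$ *special*.

If $S$ is special, the minimum covers of $G$ that contain $S$ are exactly the unions of $S$ with a minimum cover of $G-S$. Write $N_v$ for the set of neighbours of $v\in S$ outside $S$. No minimum cover of $G-S$ contains $N_v$, since otherwise $v$ could be removed from the resulting cover of $G$.

Now fix any $m$-element set $S$ and condition on $G-S$. Apply Lemma 1 to the minimum covers of $G-S$, with $k=D$ and any fixed $\delta<1/(2D)$. This gives at most $N^{D/\delta}$ containers. For a container $C'$, call $v\in S$ *blocked* if $|N_v|\le D$, $N_v\subseteq C'$, and no minimum cover of $G-S$ contains $N_v$.

The sets $N_v$ are independent, and each is uniform given its size. At most $D$ independent uniform vertices are distinct with probability at least $1/2$. So by (1), the vertices of $S$ are blocked independently, each with probability at most $2\delta D$.

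If $S$ is special, the covers in a single container $C'$ account for a fraction at least $2^{-t/\ell}N^{-D/\delta}$ of the vectors $(j_v)$. Each $v$ with $N_v\not\subseteq C'$ excludes at least one value of $j_v$. There are therefore at most $Dt/\ell+O(\ln N)\le m/2$ such vertices, and all the others are blocked. Hence

$$\mathbb P(\text{a special set exists})\le2^N N^{D/\delta}\,2^m(2\delta D)^{m/2}.$$

Since $m$ is of order $N$ and $\delta$ is arbitrarily small, this probability is $e^{-\omega(N)}$. ∎

*Proof of Theorem 1.* We may assume $r\ge2$. Choose $B$ so that w.h.p. all but $\varepsilon N/4$ vertices are tame. Put $D=B+1$ and $q=1/c+\varepsilon/2$. Define the classes of each graph by Lemma 4 with $\eta=\ell^{-11}$. If no such classes exist, declare all tuples active. Then (2) holds with $h=2\ell$.

Let $\mathcal B$ be the event that some maximum independent set $I$ has a set $V_0$ of at least $(q+\varepsilon/4)N$ tame $r$-unfrozen vertices. It suffices to prove $\mathbb P(\mathcal B)\to0$. Fix a graph in $\mathcal B$.

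*Step 1: partners.* We claim that each $a\in V_0$ has a neighbour $b$ with the following property. Some maximum independent set, differing from $I$ only within distance $r-1$ of $a$, contains $a$ and no other neighbour of $b$. The pairing of unfrozen vertices goes back to [14].

Take a rearrangement of size at most $r$ that changes $a$, and let $Q$ be its connected component containing $a$. Flipping any one component preserves independence. By optimality it also preserves size. Thus $I$ and $I\triangle Q$ are both maximum. Name them $I'$ and $I''$, with $a\in I'$.

The set $Q$ is a tree, and it has a perfect matching. Indeed, if some $X\subseteq Q\cap I'$ violated Hall's condition, exchanging $X$ for its neighbours in $I''$ would enlarge $I''$. Let $b$ be the partner of $a$. Let $R$ be the union of the components of $Q-b$ that do not contain $a$.

Since $R$ is a union of matched pairs, $I'\triangle R$ has maximum size. Every neighbour in $I'$ of a vertex of $R\cap I''$ lies in $R$, so $I'\triangle R$ is independent. Every neighbour of $b$ in $I'$ other than $a$ also lies in $R$, and the added vertices are in $I''$ and so are not adjacent to $b$. This proves the claim.

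*Step 2: inserting chains.* Choose a $t\times\ell$ array $(a_{j,i})$ of vertices of $V_0$ at mutual distances greater than $2r$. There are at least $(|V_0|-mB)^m\ge(qN)^{t\ell}$ choices. Let $b_{j,i}$ be their partners.

The modifications of Step 1 do not interact. Performing all of them gives a maximum independent set $J$ in which $a_{j,i}$ is the only neighbour of $b_{j,i}$, for all $j$ and $i$. Let $H$ consist of the $t(\ell-1)$ edges $b_{j,i}a_{j,i+1}$. None of them is in $G$. Row $j$ now gives a path

$$a_{j,1}\,b_{j,1}\,a_{j,2}\,b_{j,2}\cdots a_{j,\ell}\,b_{j,\ell}$$

in $(G+H)_D$.

For $f\in\{0,\dots,\ell\}^t$, obtain $J_f$ from $J$ by replacing $a_{j,i}$ with $b_{j,i}$ whenever $i>f_j$. All $(\ell+1)^t$ of these sets are independent in $G+H$, and so are maximum there. One cell of $G+H$ contains a fraction at least $2^{-2t/\ell^2}$ of them. Suppose that $g$ rows miss some value of $f_j$ in this cell. Then $(\ell/(\ell+1))^g\ge2^{-2t/\ell^2}$, so $g\le2t/\ell$. At most $\eta N\le t/\ell$ rows contain a vertex that is loose in the class of this cell.

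Consider any other row $j$. The values $f_j=0$ and $f_j=\ell$ show that both its ends are unfrozen in the cell. When $f_j=i$, the vertex $b_{j,i}$ and all its neighbours other than $a_{j,i}$ are covered. Since $b_{j,i}$ is not loose, no member of the cell covers both $a_{j,i}$ and $b_{j,i}$. So throughout the cell,

$$a_{j,i}\text{ covered}\ \Rightarrow\ b_{j,i}\text{ uncovered}\ \Rightarrow\ a_{j,i+1}\text{ covered}.$$

The path is therefore active, and the tuple is active in $G+H$.

*Step 3: counting.* A tuple of paths determines both its array and the set $H$ of its even-numbered edges. For a graph disjoint from $H$, adding $H$ multiplies its probability by at least $(c/N)^{|H|}$. Summing over tuples and using (2),

$$2(\ell^{12}N)^t\ \ge\ \mathbb EZ\ \ge\ \mathbb P(\mathcal B)\,(qN)^t(cq)^{t(\ell-1)}.$$

Since $cq>1$, we can take $\ell$ so large that $q(cq)^{\ell-1}\ge2\ell^{12}$. Then $\mathbb P(\mathcal B)\le2^{1-t}$. ∎

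***The maximal 2-satisfiability problem.***—For this model the inserted interactions carry the whole chain. This lets us remove the restriction to bounded rearrangements, and also treat near-optimal configurations.

Let the formula $F$ contain each of the $2N(N-1)$ clauses on two distinct variables an independent Poisson number of times, with mean $\alpha/(2N)$. The energy $E_F(\sigma)$ counts violated clauses, and $E_0(F)$ is its minimum. Put

$$\mathcal G_\Delta(F)=\{\sigma:E_F(\sigma)\le E_0(F)+\Delta\}.$$

In the $\pm J$ Viana–Bray model, each pair of vertices carries independent Poisson numbers of bonds of each sign, with mean $c/(2N)$. Its energy counts violated bonds.

**Theorem 2.** *Fix $\alpha>0$, $\varepsilon>0$, $r\ge1$ and a non-negative sequence $\Delta=o(N)$. W.h.p. the following hold.*

*(a) $\mathcal G_\Delta(F)$ can be partitioned into at most $e^{\varepsilon N}$ sets, each with at most $N/\alpha$ unfrozen variables.*

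*(b) $N^{-1}\ln|\mathcal G_\Delta(F)|\le(\ln2)/\alpha+\varepsilon$.*

*(c) Every ground state $\sigma$ satisfies $u_r(\sigma)\le1/\alpha+\varepsilon$.*

*The same statements hold for the $\pm J$ model, with $c$ in place of $\alpha$.*

Parts (a) and (b) also hold with exactly $\lfloor\alpha N\rfloor$ clauses. The two ensembles can be coupled to differ in $o(N)$ clauses, and this difference is absorbed into $\Delta$.

The bound in (c) is attained at $\alpha=1$. There the consequences of a literal form a critical branching tree, which is almost surely finite. Making the literal and all its consequences true violates no new clause. So $u_r\to1$ when $N\to\infty$ and then $r\to\infty$.

For the proof we may assume $\Delta\ge1$. Fix $D$, and identify the literals with $[N]\times[2]$. Represent each $\sigma\in\mathcal G_\Delta(F)$ by its set of true literals on variables of degree at most $D-2$. Freeness now refers to this family.

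**Lemma 5.** *Fix $D$ and $q>1/\alpha$. For all large $\ell$, w.h.p. there is no free set of at least $qN$ variables.*

*Proof.* *Step 1: classes.* For any formula, let $\Omega$ be the set of clauses in $\Gamma_D$, padded with dummy elements to size $n=DN$. Apply Lemma 1 to the sets of these clauses violated by the members of $\mathcal G_\Delta$, with

$$k=\lceil\sqrt{\Delta N}\,\rceil,\qquad\delta=(\Delta/N)^{1/4}.$$

Since $k/\delta=o(N)$, there are $e^{o(N)}$ containers. Group the configurations into classes by container. Then (2) holds with $h=\ell$.

Suppose that $H\subseteq\Omega$ and that each member of $\mathcal G_\Delta$ violates at most $2\Delta$ clauses of $H$. For a container $C$, the expected number of distinct elements of $C\cap H$ among $X_1,\dots,X_k$ is at least $|C\cap H|k/(2n)$. So (1) gives

$$|C\cap H|\le2n(\delta+2\Delta/k)=o(N). \tag{3}$$

*Step 2: inserting chains.* Let $\mathcal B$ be the event that a free set $U$ with $|U|\ge qN$ exists. Fix a formula $F$ in $\mathcal B$. Let $x=(x_{j,i})$ be a uniformly random $t\times\ell$ array of literals on $U$. For $b\in\{\pm1\}^t$, obtain $x^b$ by negating the rows with $b_j=-1$.

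Let $\varphi(x)$ be the fraction of vectors $b$ for which $x^b$ uses distinct variables of degree at most $D-2$ and is entirely true in some $\sigma^b\in\mathcal G_\Delta(F)$. Each $x^b$ is uniform, so freeness gives $\mathbb E\varphi\ge2^{-t/\ell}$. Hence at least $2^{-t/\ell-1}(2qN)^{t\ell}$ arrays satisfy $\varphi(x)\ge2^{-t/\ell-1}$.

Fix such an array. Let $H=H(x)$ consist of the $t(\ell-1)$ clauses $\bar x_{j,i}\vee x_{j,i+1}$. The rows become paths in the graph $\Gamma_D$ of $F+H$.

Every witness $\sigma^b$ satisfies $H$, because all the literals in a row have the same truth value. Therefore

$$E_0(F)\le E_0(F+H)\le E_0(F)+\Delta,$$

and all witnesses belong to $\mathcal G_\Delta(F+H)$. Moreover, each member of $\mathcal G_\Delta(F+H)$ violates at most $E_0(F+H)+\Delta-E_0(F)\le2\Delta$ clauses of $H$. So (3) applies to the formula $F+H$.

One cell of $F+H$ contains witnesses for at least

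$$2^{\,t-t/\ell-1-2t/\ell^2}\ge2^{\,t-2t/\ell}$$

vectors $b$. At most $2t/\ell$ coordinates are constant among these vectors. Every other row has both ends unfrozen in the cell.

By (3), only $o(N)$ rows have a clause in the container of this cell. The clauses of the remaining rows hold throughout the cell, so making $x_{j,1}$ true forces $x_{j,\ell}$ to be true. The tuple of rows is therefore active in $F+H$.

*Step 3: counting.* A Poisson variable $P$ of mean $\mu$ satisfies $\mathbb E[Pg(P)]=\mu\,\mathbb Eg(P+1)$. Apply this identity to each clause of $H(x)$. A tuple of paths with its clauses determines $x$. Summing over arrays on distinct variables gives

$$\mathbb EZ\ge\Big(\frac{\alpha}{2N}\Big)^{t(\ell-1)}\sum_x\mathbb P\big(\text{the rows of }x\text{ form an active tuple in }F+H(x)\big).$$

Together with (2) and Step 2, this yields

$$2(\ell^{12}N)^t\ge\mathbb P(\mathcal B)\,2^{-t/\ell-1}(2qN)^t(\alpha q)^{t(\ell-1)}. \tag{4}$$

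Since $\alpha q>1$, the probability $\mathbb P(\mathcal B)$ is exponentially small in $N$ once $\ell$ is large. ∎

*Proof of Theorem 2.* Let $\eta>0$ be small. Choose $D$ so that w.h.p. at most $\eta N$ variables have degree greater than $D-2$. Apply Lemma 2 with $d=2$, and Lemma 5 with $q=1/\alpha+\eta$.

Among the configurations in a container $C$, an unfrozen variable either has high degree or lies in $U(C)$. So there are at most $(1/\alpha+2\eta)N$ unfrozen variables. Splitting further according to the values of at most $\lceil2\eta N\rceil$ of them gives sets as in (a). Their number is at most $\ell^{4N/\ell}2^{\lceil2\eta N\rceil}\le e^{\varepsilon N}$. Each has at most $2^{N/\alpha}$ members, which proves (b).

For (c), choose $B$ so that w.h.p. all but $\varepsilon N/2$ variables are tame. Put $D=B+1$ and $q=1/\alpha+\varepsilon/2$. If (c) fails for $\sigma$, then w.h.p. there is a set $U$ of at least $qN$ tame $r$-unfrozen variables.

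Each of them can be flipped by a *connected* zero-energy rearrangement of size at most $r$. This is because the components of a rearrangement have non-negative costs that add up to zero. A sample of $m$ independent uniform variables of $U$ has all mutual distances greater than $2r$ with probability at least

$$\big(1-mB/(qN)\big)^m\ge2^{-t/\ell}.$$

On this event the rearrangements do not interact, so every choice of values for the sample occurs in a ground state. Thus $U$ is free, which w.h.p. is impossible by Lemma 5.

For the $\pm J$ model, replace each clause of $H(x)$ by the bond requiring $x_{j,i}$ and $x_{j,i+1}$ to have the same truth value. A tuple of signed paths now arises from $2^t$ arrays. In (4), $\alpha$ becomes $c$ and the right side is divided by $2^t$. The rest of the proof is unchanged. ∎

We finally compare the bound with the 1RSB theory of Max-2SAT. In that theory a variable receives independent Poisson($\alpha$) numbers of clauses of each sign. Each clause carries an independent survey $\pi\in[0,1]$ with a common law, and sends a warning with probability $\pi$. Let $n_\pm$ count the warnings of each sign. The mean unfrozen fraction is

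$$q_0^{\rm 1RSB}=\mathbb E\,\frac{\langle\mathbf 1\{n_+=n_-\}\,e^{-y\min(n_+,n_-)}\rangle}{\langle e^{-y\min(n_+,n_-)}\rangle},$$

where $\langle\cdot\rangle$ averages over the warnings.

**Proposition.** *For every survey law and every $y\ge0$,*

$$q_0^{\rm 1RSB}\ge\frac12\,e^{-2\alpha(\cosh(y/2)-1)}\int_{-\pi}^{\pi}e^{2\alpha(\cos u-1)}\,\frac{du}{2\pi}. \tag{5}$$

*In particular, $q_0^{\rm 1RSB}\ge\alpha^{-3/4-o(1)}$ as $\alpha\to\infty$, uniformly for $y\le\sqrt{(\ln\alpha)/\alpha}$.*

*Proof.* Put $\theta=y/2$ and $\xi=n_+-n_-$, so that $2\min(n_+,n_-)=n_++n_--|\xi|$. Absorb a factor $e^{-\theta}$ per warning into the surveys. With the new surveys,

$$q_0^{\rm 1RSB}=\mathbb E\big[\langle\mathbf 1\{\xi=0\}\rangle/\langle e^{\theta|\xi|}\rangle\big].$$

Let $\xi'$ be a second sample of $\xi$ with the same clauses and surveys. The Cauchy–Schwarz inequality gives

$$q_0^{\rm 1RSB}\ge\frac{\mathbb P(\xi=0)^2}{\mathbb E[\mathbf 1\{\xi=0\}e^{\theta|\xi'|}]}.$$

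Separate the clauses that warn in both samples from those that warn in only one. By Poisson splitting, $\xi=Y_0+Y_1$ and $\xi'=Y_0+Y_2$. The $Y_i$ are independent and satisfy $\mathbb Ee^{zY_i}=e^{\mu_i(\cosh z-1)}$, where $\mu_1=\mu_2$ and $\mu:=\mu_0+\mu_1\le2\alpha$.

By Fourier inversion, $\mathbb P(\xi=0)=\int_{-\pi}^{\pi}e^{\mu(\cos u-1)}du/2\pi$. Also,

$$\operatorname{Re}\cosh(\theta+iu)-1\le(\cosh\theta-1)+(\cos u-1).$$

A second Fourier inversion therefore gives

$$\mathbb E[\mathbf 1\{\xi=0\}e^{\theta Y_0}]\le e^{\mu_0(\cosh\theta-1)}\,\mathbb P(\xi=0).$$

By sign symmetry, the denominator above is at most $2e^{\mu(\cosh\theta-1)}\mathbb P(\xi=0)$. Using $\mu\le2\alpha$ proves (5).

The integral in (5) is asymptotic to $(4\pi\alpha)^{-1/2}$. In the stated range of $y$, the exponential factor is at least $\alpha^{-1/4-o(1)}$. ∎

***Conclusion and discussion.***—The percolation threshold for long-range frustration bounds the unfrozen fraction of the true ground states at every connectivity, in the senses stated in Theorems 1 and 2. For Max-2SAT and the $\pm J$ model it also bounds the ground-state entropy by $\ln2$ times the inverse density. Lemma 5 states the mechanism: a set of variables with density above $1/\alpha$ cannot satisfy the cavity assumption of joint freedom at the energy of the ground states.

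The Proposition indicates that the absence of residual frustration found in [5] for $\alpha=10$ and $20$ does not persist at large $\alpha$. A 1RSB solution with $y\le\sqrt{(\ln\alpha)/\alpha}$ then has more zero-field variables than any ground state can flip by bounded rearrangements. The Sherrington–Kirkpatrick limit suggests that the optimal $y$ is of order $\alpha^{-1/2}$, which lies in this range. We have not proved that scaling.

Two questions remain open. For vertex cover we have bounded only the vertices that are unfrozen by bounded rearrangements, and an analogue of Theorem 2(a) would be stronger. We have also proved no lower bound at large connectivity. The numerical results of [10] suggest that the inverse connectivity is the correct order of the $\pm J$ ground-state entropy.

---

[1] M. Mézard and G. Parisi, The Bethe lattice spin glass revisited, Eur. Phys. J. B **20** (2001) 217.

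[2] M. Mézard and G. Parisi, The cavity method at zero temperature, J. Stat. Phys. **111** (2003) 1.

[3] H. Zhou, Long-range frustration in a spin-glass model of the vertex-cover problem, Phys. Rev. Lett. **94** (2005) 217203; erratum appended to arXiv:cond-mat/0411077.

[4] H. Zhou, Long-range frustration in finite connectivity spin glasses: a mean-field theory and its application to the random $K$-satisfiability problem, New J. Phys. **7** (2005) 123.

[5] J. Zhou, H. Ma and H. Zhou, Long-range frustration in $T=0$ first-step replica-symmetry-broken solutions of finite-connectivity spin glasses, arXiv:0706.0259.

[6] P. Zhang, Y. Zeng and H. Zhou, Stability analysis on the finite-temperature replica-symmetric and first-step replica-symmetry-broken cavity solutions of the random vertex cover problem, arXiv:0901.2635.

[7] Y.-T. Li, C.-Y. Zhao and J.-H. Zhao, Long-range frustration in minimal vertex cover problem on random graphs, arXiv:2511.00559.

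[8] R. G. Palmer and C. M. Pond, Internal field distributions in model spin glasses, J. Phys. F **9** (1979) 1451.

[9] Z. Bartha, N. Sun and Y. Zhang, Breaking of 1RSB in random MAX-NAE-SAT, arXiv:1904.08891.

[10] S. Boettcher, Numerical results for ground states of mean-field spin glasses at low connectivities, arXiv:cond-mat/0208444.

[11] D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Math. **41** (1982) 167.

[12] M. Campos and W. Samotij, Towards an optimal hypergraph container lemma, preprint (2024).

[13] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. **19** (2008) 385.

[14] M. Weigt and A. K. Hartmann, Minimal vertex covers on finite-connectivity random graphs: a hard-sphere lattice-gas picture, Phys. Rev. E **63** (2001) 056127.
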